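# Minimax Rates for Out-of-Sample Prediction of Large Volatility Matrices with an Additive Tensor Factor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Kim (2024) predict a large volatility matrix with a tensor factor model whose time loadings are additive in $d$ covariates. Their max-norm bound multiplies the basic estimation errors by the sieve dimension. We determine how much of this loss is unavoidable. As in their framework, the daily volatility estimators obey only an entrywise error bound, and the next covariate value is unrestricted. Past covariates satisfy a Gram matrix condition, stated here for step functions, with normalized smallest eigenvalue at least $\lambda$. Let $\omega$ be the sum of the measurement, identification and sieve errors, and let $\beta\ge2$ be the smoothness. The minimax rate is $\omega$ for $d=1$. It is $\omega\log(1/\omega)$ for $d=2$, provided that the sieve error is logarithmically smaller than $\omega$. For $d=3,4$, and for every $d\ge5$ when $\lambda\le1/3$, it is $\omega^{\beta q/(\beta q+1)}$, where $q>2$ is an explicit function of $d$ and $\lambda$. The bounds match up to constants. They rest on a sharp tail inequality for the summands of an additive function of dependent variables.

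## 1 Introduction

High-frequency prices make it possible to measure daily volatility accurately despite microstructure noise. With $m$ observations a day, the rate $m^{-1/4}$ is attained by multi-scale (Zhang, 2006), kernel (Barndorff-Nielsen et al., 2008) and pre-averaging (Jacod et al., 2009) estimators. These measurements are the input to forecasting models such as the heterogeneous autoregressive (HAR) model (Corsi, 2009).

When the number $p$ of assets is large, forecasts rely on a low-rank plus sparse decomposition (Fan et al., 2013). Dynamics have been placed on the eigenvalues (Kim and Fan, 2019) and on low-dimensional projections of the matrix (Yuan et al., 2026). Choi and Kim (2024) stack $D$ daily matrices in a tensor and let its time loadings be additive functions of $d$ covariates, with $d=3$ in their numerical work. For their PT-POET predictor, they state the max-norm rate

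$$
J\left(\epsilon+s_p/p+J^{-\beta}\right)\max_{j\le J}\sup_x|\phi_j(x)|. \tag{1.1}
$$

Here $\epsilon\asymp m^{-1/4}\sqrt{\log(pD\vee m)}$, $s_p$ measures sparsity, $\phi_1,\dots,\phi_J$ is a sieve basis, and $\beta$ is their $\kappa/2$. They attribute part of the inflation to predicting at a new covariate value, and they give no lower bound.

The theory of additive models does not identify this cost. Its univariate rates assume mean-zero errors and a regular joint density of the covariates (Stone, 1985; Mammen et al., 1999; Horowitz et al., 2006), and neither is assumed here. The sup-norm stability theorem of Huang (2003) concerns local spline spaces, such as univariate and tensor product splines. Closest to our question, Dong and Ma (2022) show that an eigenvalue condition lets additive functions extrapolate in mean square. Interpolating a mean-square error $\omega$ with smoothness gives only $\omega^{2\beta/(2\beta+1)}$ at a point.

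This paper finds the minimax rate. Put $\omega=\epsilon+(s_p/p)^{1/\eta}+J^{-\beta}$, where $\eta$ is the sparsity exponent, and let $\lambda$ bound the smallest eigenvalue of the normalized Gram matrix from below. For three covariates and a worst-case next covariate value, the rate is

$$
\omega^{\frac{\beta q}{\beta q+1}},\qquad q=2\log_2\frac{2+\sqrt{2\lambda(3-\lambda)}}{1-\lambda}. \tag{1.2}
$$

Thus (1.1) can be improved by a power, yet no predictor attains the in-sample rate $\omega$. The eigenvalue bound, usually absorbed into a constant, determines the exponent. We also find the exact exponent for $d=4$, and for all $d\ge5$ when $\lambda\le1/3$. One covariate causes no loss. Two cause exactly a logarithmic loss, under a mild condition on $J$.

Several ideas come from analysis. Integrability that depends on an ellipticity constant goes back to Meyers (1963), and our least favorable designs resemble the staircase constructions used in that subject (Faraco, 2003). Bending a test function to reach an endpoint exponent is modeled on Li and Wang (2001). The case $d=2$ adapts the passage from a spectral gap to exponential moments (Gromov and Milman, 1983; Aida and Stroock, 1994). Sternfeld (1986) showed that sums of two and of three function algebras behave differently. To our knowledge, the sharp inequality in Proposition 3.1 and the resulting rates are new.

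Section 2 describes the model and the predictor. Section 3 states the results, Section 4 evaluates the rates in examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model Setup and Prediction Procedure

We write $\|A\|_{\max}$ and $\|A\|$ for the entrywise and operator norms of a matrix, and $\mathbf 1$ for a vector of ones. For a random variable, $\|S\|_r=(E|S|^r)^{1/r}$. The norm $\|f\|_{L^r}$ refers to Lebesgue measure on $[0,1]$. The signed power $t^{\langle a\rangle}=\operatorname{sgn}(t)|t|^a$ acts on vectors coordinatewise.

Fix $\beta\ge2$. The Hölder ball $\mathcal H(L)$ contains the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. The class $\mathcal A(L)$ contains the functions $\sum_{i\le d}h_i(x_i)$ with all $h_i\in\mathcal H(L)$.

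### 2.1 The Model

On day $l$, the log-prices, measured from the open, follow

$$
dX^l(t)=\mu^l(t)\,dt+B^l(t)\,df^l(t)+du^l(t)+d\mathcal J^l(t),\qquad t\in[0,1].
$$

The factor diffusion $f^l$ and the idiosyncratic diffusion $u^l$ are driven by independent Brownian motions, and $\mathcal J^l$ collects the jumps. Prices are observed at times $0,1/m,\dots,1$ with additive mean-zero noise. The integrated volatility matrix is $\Gamma_l=\Psi_l+\Sigma_l$, the sum of the factor and idiosyncratic parts.

Let $\mathcal I_l$ be the information at the close of day $l$. Further information may arrive overnight. The observed covariate $x_l\in[0,1]^d$ is $\mathcal I_{l-1}$-measurable. Following Choi and Kim (2024), we assume

$$
\Psi_l=\Psi(x_l),\qquad \Psi(x)=\mathcal F\times_1Q\times_2Q\times_3g(x),\qquad E(\Sigma_{l+1}\mid\mathcal I_l)=\Sigma_l.
$$

That is, $\Psi(x)=\sum_{k\le r_2}g_k(x)\,QF_kQ^\top$, where $Q$ is $p\times r_1$ with orthonormal columns and the $F_k$ are symmetric. Given the prices of days $1,\dots,D$ and $x_1,\dots,x_{D+1}$, we wish to predict

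$$
\Gamma^*=E(\Gamma_{D+1}\mid\mathcal I_D)=\Psi(x_{D+1})+\Sigma_D.
$$

Fix $\mu_0\ge1$ and $\eta\in[0,1)$, and let $s_p\ge2$. We call a symmetric matrix *incoherent* if the projector onto its column space has diagonal entries at most $\mu_0/p$. We call a symmetric matrix $A$ *sparse* if $\max_j\sum_{j'}|A_{jj'}|^\eta\le s_p$, with $0^0=0$.

### 2.2 A Uniform-Fit Predictor

Let $\widehat\Gamma_l$ be a given symmetric estimator computed from the prices of day $l$, with entrywise accuracy $\epsilon$. All choices below are made measurably.

1. For each $l$, choose an incoherent $\bar\Psi_l$ and a sparse $\bar\Sigma_l$ with $\|\widehat\Gamma_l-\bar\Psi_l-\bar\Sigma_l\|_{\max}\le\epsilon$. If there is no such pair, set $\bar\Psi_l=0$.

2. For $j\le j'$, choose
$$
\widehat\Psi_{jj'}=\widehat\Psi_{j'j}\in\operatorname*{arg\,min}_{h\in\mathcal A(L)}\ \max_{l\le D}|\bar\Psi_{l,jj'}-h(x_l)|.
$$

3. Set $\widehat\Gamma_{D+1}=\widehat\Psi(x_{D+1})+\widehat\Gamma_D-\bar\Psi_D$.

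Step 2 replaces least squares projection by a uniform fit, as is customary in optimal recovery (Micchelli and Rivlin, 1977). Step 3 keeps the last residual because a martingale can be far from its time average.

### 2.3 Tuning Parameters

Step 2 is convex and requires only $L$ and $\beta$. It uses neither $J$ nor $\lambda$, so $J$ below describes how finely the past covariates are spread. Step 1 is nonconvex, and we make no claim about its computational cost. It can be replaced by any estimator of $\Psi_l$, such as daily principal components, at the price of adding that estimator's entrywise error to $\omega$.

## 3 Asymptotic Properties

The model class is defined by two assumptions.

**Assumption 3.1.**

(i) The diagonal entries of $QQ^\top$ are at most $\mu_0/p$, and every $\Sigma_l$ is sparse almost surely.

(ii) Every entry of $\Psi(\cdot)$ belongs to $\mathcal A(L)$.

(iii) $P(\max_{l\le D}\|\widehat\Gamma_l-\Gamma_l\|_{\max}>\epsilon)\le1/p$.

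Divide $[0,1]$ into $J$ equal bins, and let $\operatorname{Var}_D$ denote the variance under the empirical law of $x_1,\dots,x_D$. Fix $0<c_1<1<c_2$ and $\lambda\in(0,1)$.

**Assumption 3.2.** Almost surely:

(i) For each covariate, each bin contains between $c_1D/J$ and $c_2D/J$ days.

(ii) For all functions $f_1,\dots,f_d$ that are constant on bins,
$$
\operatorname{Var}_D\Big(\sum_if_i(x_i)\Big)\ge\lambda\sum_i\operatorname{Var}_Df_i(x_i).
$$

**Remark 3.1.** Assumption 3.1 contains the incoherence, sparsity, smoothness and accuracy conditions of Choi and Kim (2024). Their pervasiveness and eigengap conditions are not needed. The best $\lambda$ in Assumption 3.2 is the smallest eigenvalue of the Gram matrix after each covariate's step functions have been centered and orthonormalized. It is the concurvity measure of Donnell et al. (1994). If the Gram condition of Choi and Kim holds with bounds $c_{\min},c_{\max}$ for an orthonormal piecewise polynomial sieve with one intercept, then restriction to step functions gives Assumption 3.2 with $c_1=c_{\min}$, $c_2=c_{\max}$ and $\lambda=c_{\min}/c_{\max}$.

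Let $\mathcal P$ be the class of models that satisfy both assumptions, and put

$$
\omega=\epsilon+(s_p/p)^{1/\eta}+J^{-\beta},
$$

where the middle term is zero if $\eta=0$. Throughout, $\omega$ and $s_p/p$ are sufficiently small. This threshold and the constants $c,C>0$ depend only on $d,\lambda,\beta,L,\mu_0,\eta,c_1,c_2$, and on other constants fixed in the statement at hand.

For $d\ge3$ and integers $1\le k<d/2$, define

$$
\rho_k=\frac{k}{d-k},\qquad \Lambda_k(q)=\frac{k\,(1-\rho_k^{q/2-1})^2}{1+\rho_k^{q-1}},\qquad \Lambda(q)=\max_{1\le k<d/2}\Lambda_k(q).
$$

Each $\Lambda_k$ increases strictly from $0$ to $k$ on $[2,\infty)$. Hence the equation

$$
\Lambda(q)=\lambda \tag{3.1}
$$

has a unique root $q=q_d(\lambda)>2$. For $d=3$, it is given in (1.2). Set

$$
\delta(\omega)=\begin{cases}\omega,&d=1,\\ \omega\log(1/\omega),&d=2,\\ \omega^{\beta q/(\beta q+1)},&d\ge3.\end{cases}
$$

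Our bounds match in the following range.

**Assumption 3.3.**

(i) Either $d\le4$ or $\lambda\le1/3$.

(ii) If $d=2$, then $J^{-\beta}(\log J)^{\beta-1}\le\omega$.

The first result limits how large the summands can be when their sum is small.

**Proposition 3.1.** *Let $d\ge3$, let Assumption 3.3(i) hold, and put $q=q_d(\lambda)$. Suppose that the random variables $Z_1,\dots,Z_d$ satisfy*

$$
\operatorname{Var}\Big(\sum_if_i(Z_i)\Big)\ge\lambda\sum_i\operatorname{Var}f_i(Z_i)\quad\text{for all bounded measurable }f_i. \tag{3.2}
$$

*Let $T_i=h_i(Z_i)$ be bounded and centered, and put $S=\sum_iT_i$ and $T=\max_i|T_i|$. Then, for each $r>q$,*

$$
\sup_{t>0}\ t\,P(T>t)^{1/q}\le C(d,\lambda,r)\,\|S\|_r.
$$

Together with smoothness, it controls extrapolation.

**Proposition 3.2.** *Let Assumption 3.2 hold, and let $h\in\mathcal A(2L)$ satisfy $\max_{l\le D}|h(x_l)|\le C_0\omega$.*

*(i) Under Assumption 3.3, $\sup_{[0,1]^d}|h|\le C\delta(\omega)$.*

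*(ii) Suppose instead that, for any two covariates, every pair of bins contains at most $c_3D/J^2$ days. Then $\sup_{[0,1]^d}|h|\le C\omega$, for every $d$ and $\lambda$.*

A lower bound requires that the daily estimator works in simple models, since otherwise $\mathcal P$ could be empty. In a *benchmark model*, the day-$l$ price is a Brownian motion with covariance $I+\gamma_l\mathbf 1\mathbf 1^\top$, where $\gamma_l\in[0,2L]$ is deterministic. Days are independent, and the noise is i.i.d. Gaussian with a fixed variance. We call $\widehat\Gamma_l$ *calibrated* if Assumption 3.1(iii) holds with $\epsilon/2$ in every benchmark model.

Calibration is possible with $\epsilon\asymp m^{-1/4}\sqrt{\log(pD\vee m)}$. Average the prices over blocks of $\lfloor\sqrt m\rfloor$ ticks, and difference disjoint pairs of adjacent blocks. This gives of order $\sqrt m$ i.i.d. Gaussian vectors with covariance $a_m\Gamma_l+b_mI$, where $a_m\asymp b_m\asymp m^{-1/2}$ are known. Bernstein's inequality then applies to their sample covariance.

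**Theorem 3.1.** *Suppose that Assumption 3.3 holds.*

*(i) The predictor of Section 2.2 satisfies*
$$
\sup_{P\in\mathcal P}P\left\{\|\widehat\Gamma_{D+1}-\Gamma^*\|_{\max}>C\delta(\omega)\right\}\le\frac1p.
$$

*(ii) If $J^2\le D$ and the daily estimator is calibrated, then*
$$
\inf_{\widetilde\Gamma}\ \sup_{P\in\mathcal P}P\left\{p^{-1}\|\widetilde\Gamma-\Gamma^*\|\ge c\,\delta(\omega)\right\}\ge\frac13,
$$
*where the infimum is over all functions of the observed prices and covariates.*

**Remark 3.2.** Since $p^{-1}\|A\|\le p^{-1}\|A\|_F\le\|A\|_{\max}$, the rate $\delta(\omega)$ is minimax in all three norms. For $d\ge3$, the inequality $\omega\ge J^{-\beta}$ gives $\delta(\omega)\le J^{1/q}\omega$. The gain over (1.1) therefore exceeds a factor $\sqrt J$. Part (ii) holds however large $D$ is. It also shows that $q$ cannot be increased in Proposition 3.1, since a larger exponent would improve part (i).

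**Remark 3.3.** The lower bound holds within the assumptions of Choi and Kim (2024). Its models have $r_1=r_2=1$, a known loading vector, a factor eigenvalue of order $p$, and $\Sigma_l\succeq I$ with absolute row sums at most $s_p$. Its designs can be chosen to satisfy their Gram condition for a given orthonormal Fourier, spline or piecewise polynomial sieve, with any fixed $c_{\min}<\lambda$ and $c_{\max}>d$; see Section A.4.

**Remark 3.4.** The lower bound is a worst-case statement in three respects.

- The value $x_{D+1}$ is not drawn from the law of the past covariates. At a previously observed value, the error is $O(\omega)$.
- The covariates are strongly dependent on small sets, as Proposition 3.2(ii) shows they must be. We do not claim that they are moving averages of a single series.
- When $\epsilon$ is the largest term of $\omega$, the construction uses noise with a small persistent component, which Assumption 3.1(iii) permits. The constructions for the other two terms use i.i.d. Gaussian noise.

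**Remark 3.5.** For $d\ge5$ and $\lambda>1/3$, we do not determine the exponent. Part (i) then holds with $q=q_d(1/3)$, because the classes are nested. The proof of part (ii) applies with $k=1$ and $q$ the root of $\Lambda_1(q)=\lambda$. A polynomial loss is therefore still unavoidable.

## 4 Numerical Illustration

Take $\beta=2$, and suppose that $p$, $J$ and $D$ are large enough that $\omega\asymp\epsilon$. The table evaluates the formulas above. Its last column omits logarithms.

| Case | $q$ | Rate in $\epsilon$ | Rate in $m$ |
|---|---|---|---|
| Bound (1.1), at best | – | $\epsilon^{1/2}$ | $m^{-1/8}$ |
| Mean-square bound and interpolation | – | $\epsilon^{4/5}$ | $m^{-1/5}$ |
| Minimax, $d=3$, $\lambda=2/9$ | $4$ | $\epsilon^{8/9}$ | $m^{-2/9}$ |
| Minimax, $d=3$, $\lambda=6/11$ | $6$ | $\epsilon^{12/13}$ | $m^{-3/13}$ |
| Minimax, $d=1$ | – | $\epsilon$ | $m^{-1/4}$ |

The maximizing $k$ in (3.1) describes the hardest design, in which $k$ large components are canceled by $d-k$ smaller ones. As $\lambda\to0$, it maximizes $k(d-k)\log^2\{(d-k)/k\}$. In this limit, $k=1$ is already beaten by $k=2$ at $d=18$, and the best $k$ is about $0.083d$ for large $d$.

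## 5 Conclusion

Under Assumptions 3.1–3.3, the cost of predicting at an arbitrary new covariate value is a constant factor for one covariate, a logarithm for two, and an explicit power for three or more. The power depends on an eigenvalue that can be computed from the covariates. Open questions include the exponent for $d\ge5$ and $\lambda>1/3$, and the rate when the covariates must be moving averages of past realized eigenvalues. We have not studied the relative Frobenius norm.

## Appendix: Proofs

### A.1 An Extremal Problem

For nonzero $y\in\mathbb R^d$, put $R(y)=(\sum_iy_i)^2/\sum_iy_i^2$.

**Lemma A.1.** *Let $d\ge3$ and $a>1$, and suppose that $d\le4$ or $a\le2$.*

*(i) The maximum of $R(t^{\langle a\rangle})$ over nonzero $t$ with $\sum_it_i=0$ is $\Lambda(2a)$. Up to a permutation and a nonzero factor, every maximizer has $k$ coordinates equal to $1$ and the others equal to $-\rho_k$, for some $k<d/2$.*

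*(ii) If $y\ne0$ and $\sum_iy_i\ge0\ge\sum_iy_i^{\langle1/a\rangle}$, then $R(y)\le\Lambda(2a)$.*

*Proof.* Put $b=1/a$, $\gamma=1-b$ and $G(y)=\sum_iy_i^{\langle b\rangle}$. Suppose that $\sum_iy_i\ge0>G(y)$. Then $y$ is not constant, and $G(y+s\mathbf 1)=0$ for some $s>0$. The shift raises the mean of the coordinates and preserves their variance, so

$$
R(y+s\mathbf 1)>R(y). \tag{A.1}
$$

Thus (ii) follows from (i).

A maximizer $y=t^{\langle a\rangle}$ exists by compactness. The maximum is at least $\Lambda_1(2a)>0$, so we may assume $\sum_iy_i>0$. If the nonpositive $t_i$ were unequal, replacing them by their average would raise $\sum_iy_i$ and lower $\sum_iy_i^2$, by strict convexity. Hence they are equal and negative, and $G$ is smooth near $y$.

By (A.1), $y$ minimizes $G$ among the vectors with the same sum and the same sum of squares. The vectors $\mathbf 1$ and $y$ are linearly independent. The first- and second-order Lagrange conditions therefore give a function $\chi(s)=|s|^{-\gamma}+\ell s-\ell_0$ with

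$$
\chi(y_i)=0\ \text{ for all }i,\qquad \sum_i\chi'(y_i)e_i^2\ge0\ \text{ for all }e\perp\mathbf 1,y. \tag{A.2}
$$

Since $\chi$ is strictly convex on $(0,\infty)$, $y$ takes at most two positive values.

Suppose that it takes two. Rescale $y$ so that its values are $-u<0<1<v$. Then $\chi'(1)<0$, so (A.2) forces the value $1$ to occur only once. Let $-u$ occur $n$ times and $v$ occur $k$ times. With $\xi=\ell/\gamma$, the equations $\chi(y_i)=0$ and $G(y)=0$ give

$$
\xi=\frac{1-v^{-\gamma}}{\gamma(v-1)}\in(0,1),\qquad u^{-\gamma}=1+\gamma\xi(1+u),\qquad nu^b=1+kv^b.
$$

Hence $u<1$, $n\ge3$ and $d\ge5$. By hypothesis $a\le2$, so $\gamma\le1/2\le b$ and $u^{-\gamma}<2$.

Let $e$ equal $(v-1)/n$, $-(v+u)$ and $(1+u)/k$ on the coordinates where $y$ equals $-u$, $1$ and $v$, respectively. Then $e\perp\mathbf 1,y$. The number $\ell$ is the average of the convex function $\gamma s^{-\gamma-1}$ over $[1,v]$, which implies $0<\chi'(v)\le-\chi'(1)=\gamma(1-\xi)$. Therefore

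$$
\frac{\sum_i\chi'(y_i)e_i^2}{\gamma(v-1)^2}\le\frac{u^{-\gamma-1}+\xi}{n}-(1-\xi)-2(1+u)\frac{1-\xi}{v-1}. \tag{A.3}
$$

Since $1/n\le u^{1-\gamma}/(1+v^b)<2u/(1+\sqrt v)$,

$$
\frac{u^{-\gamma-1}+\xi}{n}<\frac{2\{1-\xi+(1+\gamma)\xi(1+u)\}}{1+\sqrt v}\le1-\xi+2(1+u)\frac{(1+\gamma)\xi}{1+\sqrt v}.
$$

Write $v=\exp(2\theta)$. Then $\xi=v^{-(1+\gamma)/2}\sinh(\gamma\theta)/(\gamma\sinh\theta)\le v^{-(1+\gamma)/2}$. Bernoulli's inequality gives $1/\xi-1\ge(1+\gamma)(\sqrt v-1)$, that is,

$$
\frac{(1+\gamma)\xi}{1+\sqrt v}\le\frac{1-\xi}{v-1}.
$$

So (A.3) is negative, contrary to (A.2).

Thus $t$ is proportional to a vector with $k$ entries $1$ and $d-k$ entries $-k/(d-k)$. The condition $\sum_iy_i>0$ forces $k<d/2$, and substitution gives $R(y)=\Lambda_k(2a)$. ∎

### A.2 Proof of Proposition 3.1

By (3.2), $\|T\|_2\le\lambda^{-1/2}\|S\|_2$. We may therefore normalize $\|S\|_r=1$. For any continuous $\varphi$, (3.2) also gives

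$$
E\Big[\lambda\sum_i\varphi(T_i)^2-\Big(\sum_i\varphi(T_i)\Big)^2\Big]\le\lambda\sum_i\{E\varphi(T_i)\}^2. \tag{A.4}
$$

*Step 1: moments below $q$.* Let $1<a<q/2$, and choose $\lambda'\in(\Lambda(2a),\lambda)$. Lemma A.1 applies for all $1<a\le q/2$, because for $d\ge5$ we have $\Lambda_1(4)>1/2$ and hence $q<4$. By that lemma, homogeneity and compactness,

$$
\Big(\sum_it_i^{\langle a\rangle}\Big)^2\le\lambda'\sum_i|t_i|^{2a}+C\Big|\sum_it_i\Big|^{2a}\qquad\text{for all }t\in\mathbb R^d.
$$

With (A.4), this gives $\|T\|_{2a}\le C(1+\|T\|_a)$. Now $\|T\|_a\le\|T\|_1^\theta\|T\|_{2a}^{1-\theta}$ for $\theta=1/(2a-1)$, and $\|T\|_1\le C$. Hence

$$
\|T\|_s\le C_s\qquad\text{for every }s<q. \tag{A.5}
$$

*Step 2: a bent test function.* From now on $a=q/2$. For $M\ge1$ and a small $\varsigma\in(0,a-1)$, put

$$
\varphi(t)=t^{\langle a\rangle}\min\{1,(M/|t|)^\varsigma\},\qquad F(t)=\lambda\sum_i\varphi(t_i)^2-\Big(\sum_i\varphi(t_i)\Big)^2.
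$$

We claim that there are $\varsigma$, $B$ and $c$, independent of $M$, such that

$$
F(t)\ge cM^q\,1\{\max_i|t_i|\ge BM\}\qquad\text{whenever }\sum_it_i=0. \tag{A.6}
$$

Let $\tau=\max_i|t_i|>0$, $s=t/\tau$ and $y_i=\varphi(t_i)/\varphi(\tau)$. The vector $s$ lies in the compact set $\mathcal K$ of zero-sum vectors of max norm one. Let $\mathcal O\subset\mathcal K$ consist of the vectors with no zero coordinate for which, possibly after an overall sign change, every positive coordinate exceeds the modulus of every negative one. This set is relatively open and contains all the maximizers in Lemma A.1.

Suppose that $s\in\mathcal O$, with the sign chosen as above. The ratio $\varphi(t)/t$ increases in $|t|$, while $\varphi(t)^{\langle1/a\rangle}/t$ is nonincreasing. Hence $\sum_iy_i\ge0\ge\sum_iy_i^{\langle1/a\rangle}$, and Lemma A.1(ii) gives $R(y)\le\lambda$.

On the compact set $\mathcal K\setminus\mathcal O$, the maximum of $R(s^{\langle a\rangle})$ is less than $\lambda$. Each $y_i$ lies between $s_i^{\langle a\rangle}$ and $s_i^{\langle a-\varsigma\rangle}$. By uniform continuity, $R(y)\le\lambda$ there as well if $\varsigma$ is small. Fix such a $\varsigma$. Then $F\ge0$ on zero-sum vectors.

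If $\tau\ge BM$ with $B\ge1$, then $|y_i-s_i^{\langle a-\varsigma\rangle}|\le B^{-(a-\varsigma)}$. Since $\Lambda(q-2\varsigma)<\lambda$, a large $B$ gives $R(y)\le\lambda-c$. Then $F(t)\ge c\varphi(\tau)^2\ge cM^q$, which proves (A.6).

*Step 3: the endpoint.* The variables $T_i'=T_i-S/d$ sum to zero and satisfy $|T_i'|\le2T$. Since $|\varphi(t)|\le|t|^a$ and $|\varphi'(t)|\le a|t|^{a-1}$, the values of $F$ at $(T_i)$ and at $(T_i')$ differ by at most $CT^{q-1}|S|$. By (A.4), (A.6) and Hölder's inequality,

$$
cM^qP(\max_i|T_i'|\ge BM)\le d\,(ET^a)^2+C\|T\|_{(q-1)r/(r-1)}^{q-1}.
$$

Because $r>q$, we have $(q-1)r/(r-1)<q$. The right side is thus bounded, by (A.5). Also $P(|S|\ge M)\le M^{-q}$. Hence $P\{T\ge(B+1)M\}\le CM^{-q}$ for all $M\ge1$. ∎

### A.3 Proofs of Proposition 3.2 and Theorem 3.1(i)

*Proof of Proposition 3.2.* Choose $l$ uniformly from $\{1,\dots,D\}$. Given $l$, draw $Z_1,\dots,Z_d$ independently, with $Z_i$ uniform on the bin containing $x_{li}$. The density of each $Z_i$ lies in $[c_1,c_2]$.

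Any bounded function is the sum of its bin averages and a remainder. Given $l$, the remainders evaluated at the $Z_i$ are independent and centered. They add the same amount to the variance of the sum and to the sum of the variances. Since $\lambda<1$, Assumption 3.2 implies (3.2).

Write $h=h_0+\sum_ih_i$, with $h_0$ constant, $Eh_i(Z_i)=0$ and $h_i\in\mathcal H(4L)$. Define $T_i$, $S$ and $T$ as in Proposition 3.1, and put $u=\max_{i\ge1}\|h_i\|_{L^\infty}$. Since $|h_0|\le C_0\omega+du$, it suffices to bound $u$.

Let $O_i(x)$ be the integral of $|h_i'|$ over the bin containing $x$. Then

$$
|h_0+S|\le C_0\omega+\sum_iO_i(Z_i). \tag{A.7}
$$

Jensen's inequality gives $\|O_i\|_{L^r}\le J^{-1}\|h_i'\|_{L^r}$. As $ES=0$, we obtain, uniformly in $r\ge1$,

$$
|h_0|+\|S\|_r\le C\big(\omega+J^{-1}\max_i\|h_i'\|_{L^r}\big). \tag{A.8}
$$

Let $\mathsf M$ be the uncentered Hardy–Littlewood maximal operator on $[0,1]$. Approximate $h_i$ by its Taylor polynomial on an interval of length $t\le1$ containing $x$. Equivalence of norms on polynomials gives $|h_i'(x)|\le C\{t^{-1}\mathsf Mh_i(x)+t^{\beta-1}\}$. The choice $t=\{\mathsf Mh_i(x)/4L\}^{1/\beta}$ yields $|h_i'|\le C(\mathsf Mh_i)^{1-1/\beta}$, as in Maz'ya and Shaposhnikova (1999). Since $\mathsf M$ is bounded on $L^s$ for $s>1$,

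$$
\|h_i'\|_{L^{s\beta/(\beta-1)}}\le C_s\|h_i\|_{L^s}^{1-1/\beta},\qquad1<s\le\infty. \tag{A.9}
$$

In particular $|h_i'|\le Cu^{1-1/\beta}$, and so, if $u>0$,

$$
P(T>u/2)\ge cu^{1/\beta}. \tag{A.10}
$$

We will also use that $x\le A+Bx^{1-1/\beta}$ implies $x\le C(A+B^\beta)$.

*Part (i), $d\ge3$.* Put $V=\sup_tt\,P(T>t)^{1/q}$. Fix $s\in(q(1-1/\beta),q)$, and let $r=s\beta/(\beta-1)>q$. Then $\|h_i\|_{L^s}\le CV$. Proposition 3.1, (A.8) and (A.9) give $V\le C(\omega+J^{-1}V^{1-1/\beta})$, so $V\le C\omega$. By (A.10), $u^{1+1/(\beta q)}\le C\omega$, as required.

*Part (i), $d=2$.* For $a\ge1$, we have $|T_1^{\langle a\rangle}+T_2^{\langle a\rangle}|\le aT^{a-1}|S|$. With $r=2a$, (A.4) and Hölder's inequality give

$$
\lambda\big(\|T\|_r^r-2\|T\|_{r/2}^r\big)\le(r/2)^2\|T\|_r^{r-2}\|S\|_r^2.
$$

Thus either $\|T\|_r\le4^{1/r}\|T\|_{r/2}$ or $\|T\|_r\le r(2\lambda)^{-1/2}\|S\|_r$. Induction over $r=2,4,8,\dots$ gives $\|T\|_r\le r\lambda^{-1/2}\|S\|_r$.

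Take such an $r$ between $\log(1/\omega)$ and $2\log(1/\omega)$. We may assume $u\ge\omega$, and then (A.10) gives $\|T\|_r\ge cu$. Hence $u\le Cr(\omega+J^{-1}u^{1-1/\beta})$, and so $u\le C\{r\omega+(r/J)^\beta\}$. Since $r\le2\beta\log J$, Assumption 3.3(ii) bounds this by $Cr\omega$.

*Part (ii), which also covers $d=1$.* Combine $\|T\|_2\le\lambda^{-1/2}\|S\|_2$ with (A.8), and with (A.9) at $s=2$. This shows that $\|T\|_2$, $|h_0|$ and $\|O_i\|_{L^2}$ are at most $C\omega$. Given $Z_i$, every other coordinate has density at most $c_3/c_1$. Taking conditional expectations in (A.7) therefore gives $|h_i(x)|\le C\omega+O_i(x)$ almost everywhere. Hence $u\le C(\omega+J^{-1}u^{1-1/\beta})$, and so $u\le C\omega$. ∎

*Proof of Theorem 3.1(i).* Work on the event $\max_l\|\widehat\Gamma_l-\Gamma_l\|_{\max}\le\epsilon$, on which Step 1 is feasible. Fix $l$, and put $\Delta=\bar\Psi_l-\Psi_l$ and $u=\|\Delta\|_{\max}$.

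Let $\bar\Pi$ and $\Pi$ project onto the column spaces of $\bar\Psi_l$ and $\Psi_l$. Their entries are at most $\mu_0/p$ in modulus. As in the tangent space argument of Chandrasekaran et al. (2011), the identity $(I-\bar\Pi)\Delta(I-\Pi)=0$ gives $\Delta=\bar\Pi\Delta+\Delta\Pi-\bar\Pi\Delta\Pi$. Hence

$$
u\le(2\mu_0+\mu_0^2)\,p^{-1}\max_j\sum_{j'}|\Delta_{jj'}|.
$$

Each $|\Delta_{jj'}|$ is at most $u$, and also at most $2\epsilon+|\Sigma_{l,jj'}|+|\bar\Sigma_{l,jj'}|$. It is therefore at most $2\epsilon+u^{1-\eta}(|\Sigma_{l,jj'}|^\eta+|\bar\Sigma_{l,jj'}|^\eta)$. Thus $u\le C(\epsilon+u^{1-\eta}s_p/p)$, which gives $u\le C\omega$. For $\eta=0$, this uses that $s_p/p$ is small.

By Step 2, each function $\widehat\Psi_{jj'}-\Psi_{jj'}\in\mathcal A(2L)$ is now at most $C\omega$ in modulus at $x_1,\dots,x_D$. Proposition 3.2 bounds it by $C\delta(\omega)$ everywhere. Finally, $\|\widehat\Gamma_D-\bar\Psi_D-\Sigma_D\|_{\max}\le C\omega$. ∎

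### A.4 Least Favorable Designs

Let $d\ge2$, $1\le k\le d/2$, $n=d-k$ and $0<z<k/n$. Choose $w>0$ so that

$$
w\,d^2\Big(\sum_{j\ge1}\sqrt j\,z^j\Big)^2\le z. \tag{A.11}
$$

For an integer $K\ge1$, put $w_j=wz^{2j}$ for $1\le j\le K$, and $w_0=1-\sum_{j=1}^Kw_j>0$.

Draw a *type* $j\in\{0,\dots,K\}$ with probability $w_j$. In type $0$, all coordinates have *level* $0$. In type $j\ge1$, a uniformly chosen set of $k$ coordinates has level $j$, and the other $n$ have level $j-1$. Let $\pi_j$ be the probability that a given coordinate has level $j$, so that $\pi_j\ge w_j/d$.

Partition $[0,1]$ into consecutive intervals $I_0,\dots,I_K$ with lengths $\pi_j$ and left endpoints $o_j$. Draw one uniform variable $U$ on $[0,1]$. Place every coordinate of level $j\ge1$ at $o_j+\pi_jU$, and place the coordinates of level $0$ independently and uniformly in $I_0$. The law $\nu$ of the resulting vector $Z$ has uniform marginals.

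**Lemma A.2.** *For every $K$, the law $\nu$ satisfies (3.2) with the constant*

$$
\lambda_k(z)=\frac{\min\left\{(k-nz)^2,\ \frac{kn}{d-1}(1-z)^2\right\}}{k+nz^2}\le1.
$$

*Proof.* Subtract constants so that each $f_i$ has mean zero on $I_0$, and put $S=\sum_if_i(Z_i)$. It suffices to show that $\operatorname{Var}S\ge\lambda_k(z)\sum_iEf_i(Z_i)^2$.

Given $U$ and the levels, the terms of level $0$ are independent and centered. They add the same amount to $\operatorname{Var}S$ and to $\sum_iEf_i^2$, so we may assume that $f_i=0$ on $I_0$. Since $\operatorname{Var}S\ge E\operatorname{Var}(S\mid U)$, we may also fix $U$. Then $f_i$ is a function $f_i(j)$ of the level, with $f_i(0)=0$.

Let $\bar f=d^{-1}\sum_if_i$ and $\tilde f_i=f_i-\bar f$. Put $u_j=(-1)^j\sqrt{w_j}\,\bar f(j)$, so that $u_0=0$. With all sums over $1\le j\le K$, define

$$
A=\sum_ju_j^2,\qquad \tilde A=\frac1d\sum_jw_j\sum_i\tilde f_i(j)^2,\qquad \mathcal E=\sum_j(u_j-u_{j-1})^2.
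$$

Then $\sum_iEf_i^2\le(k+nz^2)(A+\tilde A)$.

In type $j$, the sum $S$ equals $k\bar f(j)+n\bar f(j-1)$ plus the sum of $\tilde f_i(j)-\tilde f_i(j-1)$ over a random $k$-set. The variance formula for sampling without replacement gives

$$
ES^2=\sum_j(ku_j-nzu_{j-1})^2+\frac{kn}{d(d-1)}\sum_jw_j\sum_i\{\tilde f_i(j)-\tilde f_i(j-1)\}^2.
$$

The first term equals $(k-nz)^2A+knz\,\mathcal E+nz(k-nz)u_K^2$. By the triangle inequality in $\ell^2$, the second is at least $\frac{kn}{d-1}(1-z)^2\tilde A$.

Finally, $ES=\sum_j(-1)^j\sqrt{w_j}\,(ku_j-nzu_{j-1})$ and $u_j^2\le j\mathcal E$. By (A.11), $(ES)^2\le z\mathcal E\le knz\,\mathcal E$. Subtracting $(ES)^2$ from $ES^2$ proves the lemma. ∎

**Lemma A.3.** *Let $d\ge3$, $\Lambda_k(q)=\lambda$ and $z=\rho_k^{q/2}$. Then $\lambda_k(z)=\lambda$ if $k=1$. The same holds if $\lambda\le1/3$ and $\Lambda_k(q)=\Lambda(q)$.*

*Proof.* The first ratio in $\lambda_k(z)$ equals $\Lambda_k(q)=\lambda$. For $k=1$, the second is larger, because $1-z>1-nz$.

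Now let $k\ge2$. Then $d\ge5$ and $\alpha=q/2-1\in(0,1)$. Write $\rho=\rho_k$, $\sigma=\rho^\alpha$ and $t=\log\{k/(k-1)\}\le\log2$. Since $\rho_{k-1}\le\rho e^{-t}$ and $\Lambda_{k-1}(q)\le\Lambda_k(q)$, we have $1-\sigma e^{-\alpha t}\le e^{t/2}(1-\sigma)$. Hence

$$
x:=\frac1\sigma-1\ge\frac{1-e^{-\alpha t}}{e^{t/2}-1}\ge\frac{\alpha t\,2^{-\alpha/2}}{0.6\,t}\ge\frac{10\alpha}{6+3\alpha}.
$$

Using $\log(1+x)\ge2x/(2+x)$, we obtain

$$
\log\frac1z=\frac{1+\alpha}{\alpha}\log(1+x)\ge\frac{5(1+\alpha)}{3+4\alpha}\ge\frac{10}7>\log4.
$$

Thus $z\le1/4$ and $z\le\rho\le\sqrt z\le1/2$. The second ratio in $\lambda_k(z)$ is therefore at least

$$
\frac{(1-z)^2}{(1+\rho)(1+z^2/\rho)}\ge\frac{9/16}{27/16}=\frac13\ge\lambda.\qquad∎
$$

**Lemma A.4.** *Let Assumption 3.3 hold, and let $J^2\le D$. There are points $x_1,\dots,x_D$ satisfying Assumption 3.2, a point $x_{D+1}$, and a function $H\in\mathcal A(C/\omega)$ such that*

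$$
-1\le H(x_1)\le\dots\le H(x_D)=0,\qquad|H(x_{D+1})|\ge c\,\delta(\omega)/\omega.
$$

*If $\omega\le3J^{-\beta}$, we can also arrange that $H(x_l)=0$ for every $l\le D$.*

*Proof.* Fix a smooth $\psi:[0,1]\to[0,1]$ that vanishes near the endpoints and has $\psi(1/2)=1$. Suppose first that $d\ge2$.

*Step 1: parameters.* For $d\ge3$, let $k$ attain the maximum in (3.1). Put $z_0=\rho_k^{q/2}$, $v_0=0$, and $v_j=\rho_k^{1-j}/k$ for $j\ge1$. For $d=2$, put $k=1$ and $v_j=j$, and choose $z_0$ with $\lambda_1(z_0)=\lambda$. In both cases $\lambda_k(z_0)=\lambda$, by Lemma A.3 when $d\ge3$.

Let $K$ be the largest integer with $\omega v_Kz_0^{-2K\beta}\le1$. Then $K\asymp\log(1/\omega)\le\beta\log J$. For $d\ge3$, we have $z_0^{-2K}\asymp v_K^q$, so $v_K\asymp\omega^{-1/(\beta q+1)}$. Thus $v_K\asymp\delta(\omega)/\omega$ in both cases.

Construct $\nu$ with $z=z_0(1-1/\log J)$. Then $z^K\asymp z_0^K$ and $\lambda_k(z)\ge\lambda+c/\log J$. Condition (A.11) holds for all $w$ below a constant $\bar w$. The length $\pi_0$ is affine in $w$, with slope bounded away from zero. We can therefore choose $w\in[\bar w/2,\bar w]$ so that $I_0$ is a union of bins.

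*Step 2: the function.* Set $f=0$ on $I_0$, and $f(o_j+\pi_jt)=(-1)^jv_j\psi(t)$ for $j\ge1$ and $t\in[0,1]$. Its Hölder norm is at most $C\max_jv_j\pi_j^{-\beta}\le C/\omega$. Let $H(x)=\sum_if(x_i)$. Then $H(Z)=0$ in type $0$, and in type $j\ge1$,

$$
H(Z)=(-1)^j(kv_j-nv_{j-1})\psi(U).
$$

Hence $|H(Z)|\le1$. For $d\ge3$, $H(Z)$ equals $-\psi(U)$ in type $1$ and vanishes in all other types. Let every coordinate of $x_{D+1}$ be the midpoint of $I_K$. Then $|H(x_{D+1})|=dv_K$.

*Step 3: the finite design.* Draw $x_1,\dots,x_D$ independently from $\nu$. Let $\phi(x)$ list the constant $1$ and, for each coordinate, an orthonormal basis of the centered step functions. Then $|\phi|^2\le dJ$. The matrix $G=E\phi\phi^\top$ has identity diagonal blocks and, by Lemma A.2, eigenvalues in $[\lambda_k(z),d]$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $N\times N$ matrices $Y_l$ with $\|Y_l\|\le B$, it states that

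$$
P\Big(\Big\|\sum_lY_l\Big\|\ge t\Big)\le2N\exp\left\{-\frac{t^2/2}{\|\sum_lEY_l^2\|+Bt/3}\right\}.
$$

Take $Y_l=\phi(x_l)\phi(x_l)^\top-G$, for which $B=dJ$ and $\|EY_l^2\|\le d^2J$. Since $D\ge J^2$, the empirical Gram matrix is within $J^{-1/3}$ of $G$ with probability at least $1-CJ\exp(-cJ^{1/3})$.

Fix such a sample. Its bin frequencies lie between $(1-J^{-1/3})/J$ and $(1+J^{-1/3})/J$. Assumption 3.2(ii) holds with the constant $\{\lambda_k(z)-J^{-1/3}\}/(1+J^{-1/3})\ge\lambda$.

*Step 4: exact cancellation.* Suppose that $\omega\le3J^{-\beta}$. By Assumption 3.3(ii), $d\ne2$. Fix an integer $N_0\ge1$, and divide $I_0$ into cells of length $1/(N_0J)$. Let $f_0$ be a rescaled copy of $\psi$ on each cell, and zero outside $I_0$. Its Hölder norm is at most $C(N_0J)^\beta\le C/\omega$.

Move every coordinate of level $0$ within its cell, to a point where $f_0=\psi(U)/n$ in type $1$ and $f_0=0$ in type $0$. No coordinate changes its bin, so Assumption 3.2 still holds. After $f$ is replaced by $f+f_0$, the function $H$ vanishes at all the design points, and $H(x_{D+1})$ is unchanged.

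*Step 5: one covariate, and normalization.* For $d=1$, apply Step 3 to the uniform law. If $\omega>3J^{-\beta}$, take $H=-\psi$ and $x_{D+1}=1/2$. Then $\max_{l\le D}H(x_l)=0$, because the first bin is occupied. Otherwise, take $H=f_0$ with $I_0=[0,1]$, move each design point to a zero in its cell, and let $x_{D+1}$ be a peak.

In all cases, finish by sorting the days according to $H(x_l)$ and replacing $H$ by $\{H-H(x_D)\}/2$. ∎

*Other sieves.* The orthonormal sieves in Remark 3.3, with equally spaced knots for splines, satisfy $|\phi|^2\le CJ$. Step 3 applies to any one of them on the same sample, and places its Gram eigenvalues in $[\lambda-J^{-1/3},d+J^{-1/3}]$. Their elements also satisfy $\|g'\|_{L^2}\le CJ\|g\|_{L^2}$, with derivatives taken inside bins. By the Cauchy–Schwarz inequality and Assumption 3.2(i), the moves in Steps 4 and 5 change the values of $g$ by at most $c_2N_0^{-1}J^{-2}\|g'\|_{L^2}^2\le CN_0^{-1}\|g\|_{L^2}^2$ in empirical mean square. A large fixed $N_0$ therefore gives the Gram condition claimed in Remark 3.3.

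### A.5 Proof of Theorem 3.1(ii)

Use the deterministic covariates and the function $H$ from Lemma A.4. Write $\mathbf E=\mathbf 1\mathbf 1^\top$. For a small constant $c_*$, define

$$
\Psi^{(0)}(x)=\tfrac L2\,\mathbf E,\qquad\Psi^{(1)}(x)=\big\{\tfrac L2+c_*\omega H(x)\big\}\mathbf E,\qquad b_l=c_*\omega\{2+H(x_l)\}.
$$

Both factor structures have $Q=p^{-1/2}\mathbf 1$, and their entries belong to $\mathcal A(L)$ and take values in $[L/4,L]$. Moreover, $c_*\omega\le b_1\le\dots\le b_D=2c_*\omega$, and

$$
\Psi^{(0)}(x_l)+b_l\mathbf E=\Psi^{(1)}(x_l)+b_D\mathbf E,\qquad l\le D. \tag{A.12}
$$

We build models $P_0,P_1\in\mathcal P$ with these factor parts. They have no drift or jumps, volatility that is constant within each day, and the benchmark noise. At least one of the following cases applies.

*Case 1: $\omega\le3J^{-\beta}$.* Take $\Sigma_l=I$ in both models. Since $H(x_l)=0$ for $l\le D$, the data have the same benchmark law.

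*Case 2: $\omega\le3\epsilon$.* Take $\Sigma_l=I$ in both models. Let $W^l$ be further independent scalar Brownian motions. Add $\sqrt{b_l}\,W^l(t)\mathbf 1$ to the noise under $P_0$, and $\sqrt{b_D}\,W^l(t)\mathbf 1$ under $P_1$.

By (A.12), the data have the same law in both models, namely the benchmark law with $\gamma_l=L/2+b_l$. Its covariance differs from each true $\Gamma_l$ by at most $b_D\le6c_*\epsilon\le\epsilon/2$ in every entry. Calibration gives Assumption 3.1(iii).

*Case 3: $\eta>0$ and $\omega\le3(s_p/p)^{1/\eta}$.* Under $P_1$, take $\Sigma_l=I+b_D\mathbf E$. Under $P_0$, take $\Sigma_l=I+M_l\mathbf E$, where $M_1=b_1$. For $l<D$, an overnight draw sets $M_{l+1}=b_{l+1}$ with probability $M_l/b_{l+1}$, and $M_{l+1}=0$ otherwise. These draws are independent of the Brownian motions and the noise. Put $M_{D+1}=M_D$. Then $(M_l)$ is a martingale.

The matrices are sparse, because $1+pb_D^\eta\le1+(6c_*)^\eta s_p\le s_p$ for small $c_*$. Calibration, applied conditionally on $(M_l)$, gives Assumption 3.1(iii). The event that $M_l=b_l$ for all $l\le D$ has probability $b_1/b_D\ge1/2$. By (A.12), the data law given this event is the data law under $P_1$.

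In every case, there is an event of $P_0$-probability at least $1/2$ given which the data have their $P_1$-law and the target is a fixed matrix $\Gamma^{*(0)}$. The target $\Gamma^{*(1)}$ under $P_1$ is also fixed, and

$$
p^{-1}\|\Gamma^{*(1)}-\Gamma^{*(0)}\|=c_*\omega|H(x_{D+1})|\ge2c\,\delta(\omega).
$$

For any predictor, let $\alpha$ be the $P_1$-probability that $p^{-1}\|\widetilde\Gamma-\Gamma^{*(1)}\|\ge c\,\delta(\omega)$. By the triangle inequality, its error under $P_0$ is at least $c\,\delta(\omega)$ with probability at least $(1-\alpha)/2$. Since $\max\{\alpha,(1-\alpha)/2\}\ge1/3$, the theorem follows. ∎
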